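# Tight Sample Sizes and Deterministic Strategies for Learning with Malicious Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study PAC learning with accuracy $\epsilon$, confidence $\delta$ and malicious noise rate $\epsilon/(1+\epsilon)-\Delta$, against an adversary who sees the whole sample. Cesa-Bianchi, Dichterman, Fischer, Shamir and Simon proved that a class of VC dimension $d$ requires $\Omega(d/\Delta+\epsilon/\Delta^2)$ examples. We strengthen both terms of this bound and give a matching learner. For $d\ge\ln(1/\delta)/\sqrt\epsilon$, the sample complexity of the hardest class is
$$\Theta\left(\frac d\Delta\ln\frac1\Delta+\frac{\epsilon}{\Delta^2}\ln\frac1\epsilon\,\ln\frac1\delta\right).$$
The upper bound holds for every class and every $d$. For the powerset, we determine the sample complexity up to a constant factor for all $d\ge3$. We then show that the learner needs no random bits: on a finite domain $X$, every class has a deterministic learner using $\tilde O(d/\Delta+\epsilon/\Delta^2)$ examples, where $X$ enters only through $\ln\ln|X|$. The minimum disagreement strategy, by comparison, needs $\Omega(d\epsilon/\Delta^2)$ examples.

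## 1. Introduction

Corrupted data makes some accuracies unattainable and others more expensive. In the malicious noise model of Valiant [1985], each example is handed with probability $\eta$ to an adversary, who may replace it by anything. Kearns and Li [1993] showed that a $\{0,1\}$-valued hypothesis cannot be guaranteed error below $\epsilon$ once $\eta\ge\epsilon/(1+\epsilon)$.

Cesa-Bianchi et al. [1999] studied the sample size at distance $\Delta$ from this limit, for an adversary who inspects the entire sample before acting. Their main theorem is the lower bound $\Omega(d/\Delta+\epsilon/\Delta^2)$, whose second term Gentile and Helmbold [1998] multiplied by $\ln(1/\delta)$. For the powerset and for unions of intervals, Cesa-Bianchi et al. matched it up to polylogarithmic factors with a learner that tosses coins. They also proved that minimizing disagreements takes $\Omega(d\epsilon/\Delta^2)$ examples. The $\tilde O(d\epsilon/\Delta^2)$ guarantee of that strategy is the best published one we know for arbitrary classes, and also the best for deterministic learners.

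In the first part of this paper we show that the known lower bound is not tight. Its second term gains a factor $\ln(1/\epsilon)$ for every class of large enough dimension (Theorem 3.3). Its first term gains a factor $\ln(1/\Delta)$ for unions of intervals (Theorem 3.4), although the analogous factor can be removed in noise-free learning [Hanneke 2016]. One strategy meets the resulting bound for all classes (Theorem 3.7). This determines the worst-case sample complexity for $d\ge\ln(1/\delta)/\sqrt\epsilon$, and that of the powerset for all $d\ge3$ (Corollary 3.8).

In the second part we ask whether coins are needed to beat minimum disagreement. The adversary can predict a deterministic learner's response to every corruption, and can tamper with any bits the learner draws from the sample. Nevertheless, we construct a deterministic learner that is optimal up to logarithmic factors for every class on a finite domain (Theorem 4.1). The adversary can still steer this learner, but doing so costs more examples than it gains.

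We use several earlier ideas. Comparing the adversary's return with its investment, exploiting underrepresented points, and choosing between majority votes and coins at nearly balanced points all come from Cesa-Bianchi et al. [1999]. Blanc [2026] solved their open problem on *randomized hypotheses* by a minimax argument over majority votes, and observed that heavy points are the only obstacle to rounding such hypotheses. Lemma 3.5 begins with a version of his argument and ends by rounding with one random seed per cell, as in Noarov and Roth [2026]. Sparse sets meeting every subcube, which underlie Section 4, were studied by Alon et al. [2007].

Related effects occur in other models. Larsen et al. [2026] and Mehrotra [2026] obtain logarithmic losses from adaptive insertions of correctly labeled examples. Chornomaz et al. [2025] compare public and private coins under attacks on a single test point.

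## 2. Definitions and Notation

Let $\mathcal C$ be a class of $\{0,1\}$-valued functions on $X$, of VC dimension $d\ge1$. We make the usual measurability assumptions and identify $X$ with a Borel subset of the line, as is possible for every standard Borel domain. The powerset of $d$ points is $\mathcal C_d$. The class of unions of at most $k$ real intervals, which has dimension $2k$, is $\mathcal I_k$.

Given a target $C\in\mathcal C$ and a distribution $D$, we draw $m$ independent examples $(x,C(x))$ and mark each independently with probability $\eta$. The adversary sees all examples and marks, and replaces the marked examples arbitrarily. We call the replacements *inserted* and the unmarked examples *clean*. The learner receives the resulting multiset, may then toss coins, and outputs $H:X\to\{0,1\}$. It *learns* $\mathcal C$ if $D(H\ne C)<\epsilon$ with probability at least $1-\delta$ for all $C$, $D$ and adversaries. This is the model of Cesa-Bianchi et al. [1999].

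Throughout,
$$0<\epsilon\le\frac1{100},\qquad 0<\delta\le10^{-4},\qquad 0<\Delta\le\frac\epsilon4,\qquad \eta=\frac{\epsilon}{1+\epsilon}-\Delta .$$

Let $b$ be the number of inserted examples, $T(B)$ the number of clean examples in $B\subseteq X$, and $\mu(B)=(1-\eta)mD(B)$ the mean of $T(B)$. Let $a(x,y)$ be the multiplicity of $(x,y)$ in the corrupted sample, and put
$$u(x)=\min_y a(x,y),\qquad M(x)=\max_y a(x,y),\qquad f(x)=a(x,1-C(x)).$$
Thus $f(x)\ge u(x)$ counts the *false* examples at $x$. Counts are extended to sets by summation.

The error set is $E=\{H\ne C\}$. Since $(1-\eta)\epsilon=\eta+(1+\epsilon)\Delta$, the learner succeeds exactly when
$$\mu(E)<\eta m+(1+\epsilon)\Delta m. \tag{1}$$

The letter $K$ denotes a sufficiently large absolute constant, which may differ between statements. All implied constants are absolute, and $\tilde O$ hides polylogarithmic factors. Finally, let
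$$\Lambda=\ln\frac1\delta\cdot\ln\left(2+\min\left\{\frac1\epsilon,\frac d{\ln(1/\delta)}\right\}\right).$$

## 3. Malicious Noise and Randomized Learners

Subsections 3.1 and 3.2 contain the lower bounds. Subsection 3.3 reduces learning any class to labeling a finite set of nearly balanced points, and Subsection 3.4 labels those points.

The lower bounds use a sample whose size is Poisson with mean $n$. The counts $T(x)$ and $b$ are then independent Poisson variables, and $n$ replaces $m$ in (1) and in the definition of $\mu$.

**FACT 3.1.** *If $\mathcal C$ can be learned from $m\le n/2$ examples, then some learner fails with probability at most $\delta+e^{-n/8}$ on the Poisson sample.*

PROOF. Except with probability $e^{-n/8}$, there are at least $m$ examples. Run the given learner on $m$ of them chosen at random. These form a legal corrupted sample, since an adversary can simulate the other examples. □

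**FACT 3.2.** *If $Z$ is binomial or Poisson with mean $\lambda$, then each of the events $Z\ge\lfloor\lambda\rfloor$ and $Z\le\lceil\lambda\rceil$ has probability at least $1/2$. If $Z$ is Poisson and $0<\lambda'\le\lambda$, then*
$$\Pr\{Z\le\lambda'\}\ge\exp\left(-2-(\lambda-\lambda')^2/\lambda\right).$$

PROOF. The first assertion is due to Jogdeo and Samuels [1968] for binomials, and passes to the Poisson limit. A Poisson variable with mean $\lambda'$ is at most $\lambda'$ with probability at least $1/e$ [Teicher 1955]. The likelihood ratio of its law to that of $Z$ has second moment $\exp((\lambda-\lambda')^2/\lambda)$. Apply Cauchy–Schwarz. □

### 3.1. A Stronger Lower Bound for Every Class

A learner forced to guess $k$ labels gets all of them wrong with probability $2^{-k}$. The adversary may therefore attack about $\ln(1/\delta)$ points, and it saves examples by choosing them from a much larger pool.

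**THEOREM 3.3.** *Learning any class of VC dimension $d\ge3$ requires $\Omega(d/\Delta+\epsilon\Lambda/\Delta^2)$ examples.*

PROOF. The term $d/\Delta$ is Theorem 3.7 of Cesa-Bianchi et al. [1999]. For the other term, take integers $1\le k\le N\le\min\{d-1,k/\epsilon\}$ and shattered points $x_0,\dots,x_N$. Give each of $x_1,\dots,x_N$ mass $\epsilon/k$ and an independent uniform label. Give $x_0$ the remaining mass and label 0.

Call $x_i$, $i\ge1$, *short* if $T(x_i)\le\eta n/k$. Its mean count is $(1-\eta)\epsilon n/k$. By Fact 3.2, the points are independently short with probability
$$p\ge\exp\left(-2-\frac{4\Delta^2n}{\epsilon k}\right).$$
Independently of this, $b\ge\lfloor\eta n\rfloor$ with probability at least $1/2$.

Suppose that $b\ge\lfloor\eta n\rfloor$ and that at least $k$ points are short. The adversary inserts $T(x_i)$ false examples at each of the first $k$ short points, and spends the rest on copies of $(x_0,0)$. The resulting multiset does not depend on the labels of these $k$ points. With conditional probability $2^{-k}$, the learner misclassifies all of them and has error at least $\epsilon$.

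First take $k=N=1$ and $n=\epsilon\ln(1/\delta)/(8\Delta^2)$. The failure probability is at least $\sqrt\delta/(4e^2)>2\delta$, while $e^{-n/8}\le\delta$. Fact 3.1 gives $m>n/2$. This proves the theorem if $\rho=\min\{1/\epsilon,d/\ln(1/\delta)\}$ is at most 100.

If $\rho>100$, take
$$k=\lfloor\ln(1/\delta)\rfloor,\qquad N=\lfloor\rho k\rfloor-1,\qquad n=\frac{\epsilon k\ln\rho}{8\Delta^2}.$$
Then $Np\ge k(\rho-1)/(e^2\sqrt\rho)\ge k$, so at least $k$ points are short with probability at least $1/2$. The failure probability is at least $2^{-k-2}\ge\delta^{\ln2}/4>2\delta$. Again $e^{-n/8}\le\delta$, and $m>n/2$. □

### 3.2. A Lower Bound for Unions of Intervals

The next adversary disguises unseen negative points as positive points of smaller mass.

**THEOREM 3.4.** *For $k\ge5$, the number of examples needed to learn $\mathcal I_k$ exceeds*
$$\frac{\lfloor(k-1)/4\rfloor}{16\Delta}\ln\frac1{32\Delta}=\Omega\left(\frac k\Delta\ln\frac1\Delta\right).$$

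PROOF. Put
$$s=\left\lfloor\frac{k-1}4\right\rfloor,\qquad \lambda=\frac14\ln\frac1{32\Delta},\qquad n=\frac{s\lambda}{2\Delta},\qquad N=\left\lfloor\frac s{16\Delta}\right\rfloor .$$
Take a set $Y$ of $N+4s$ points and two further points $x_0,x_*$. Choose $P\subset Y$ uniformly among the sets of size $4s$. The target is 1 on $P$, has an independent uniform label at $x_*$, and is 0 on the other chosen points. Define $D$ by
$$\mu(x)=\lambda\ \ (x\in P),\qquad \mu(x)=4\lambda\ \ (x\in Y\setminus P),\qquad \mu(x_*)=\eta n-s\lambda>0 .$$
These values sum to at most $(8\Delta+1/2+\eta)n<(1-\eta)n$. The remaining mass goes to $x_0$.

The adversary randomly splits the marked examples into $s+1$ piles, whose sizes are independent Poisson variables with means $\lambda,\dots,\lambda,\mu(x_*)$. The last pile becomes false examples at $x_*$.

The number of points of $Y\setminus P$ with no clean example is binomial with mean $32\Delta N\ge s$. With probability at least $1/2$, there are at least $s$ such points. In that case the adversary chooses a uniform $s$-subset $F$ of them. It assigns one pile to each $x\in F$ and turns that pile into copies of $(x,1)$.

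Condition on this case, on the corrupted sample, and on $U=P\cup F$. Let $z$ be the number of unseen points in $Y\setminus U$, and let $p_\lambda$ denote the Poisson mass function. A choice of $F\subset U$ and of $C(x_*)$ has likelihood proportional to
$$e^{-4\lambda s}\binom{z+s}{s}^{-1}\prod_{x\in U}p_\lambda(a(x,1))\prod_{x\in Y\setminus U}p_{4\lambda}(a(x,0)).$$
This expression depends on neither choice. Hence $F$ is a uniform $s$-subset of the $5s$ points of $U$, and $C(x_*)$ is an independent fair bit.

Fix the learner's coins. Whichever label it gives to $x\in U$, the expected contribution of $x$ to $\mu(E)$ is $4\lambda/5$. Thus $\mu(E\cap U)$ has mean $4s\lambda$. It is at most $8s\lambda$, so it is at least $2s\lambda$ with probability at least $1/3$. Independently, $x_*\in E$ with probability $1/2$. When both occur,
$$\mu(E)\ge\eta n+s\lambda=(\eta+2\Delta)n,$$
which violates (1).

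The failure probability is therefore at least $1/12$. Since $n>100$, this exceeds $\delta+e^{-n/8}$, and Fact 3.1 gives $m>n/2$. □

### 3.3. Learning Outside the Contested Points

We first show that, when multiplicities are small, the adversary recovers less than it spends. For a multiset $S$ of examples, let $\mathrm{err}(c)$ count the mistakes of $c$ on $S$. Let $\mathrm{loss}_c(h)$ count the examples of $S$ on which $c$ is right and $h$ is wrong.

**LEMMA 3.5.** *For every integer $\ell\ge1$ there is a class $\mathcal H_\ell$ of VC dimension $O(d+\ell)$ with the following property. If no instance occurs more than $w$ times in $S$, there is a random $h\in\mathcal H_\ell$ such that, for each $c\in\mathcal C$, with probability at least $1-e^{-\ell}$,*
$$\mathrm{loss}_c(h)\le0.9\,\mathrm{err}(c)+O(\ell w). \tag{2}$$

PROOF. Draw $c$ from any distribution on $\mathcal C$, and let $\phi$ be the majority of three further independent draws. An example misclassified by $c$ with probability $p$ contributes $(1-p)(3p^2-2p^3)\le3p/4$ to $\mathbf E\,\mathrm{loss}_c(\phi)$. Only finitely many patterns occur on $S$, so the minimax theorem gives a distribution on majorities of three with
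$$\mathbf E_\phi\,\mathrm{loss}_c(\phi)\le\tfrac34\,\mathrm{err}(c)\qquad\text{for all }c\in\mathcal C.$$
Let $p_i$ be the probability that $\phi$ misclassifies example $i$, and let $e_*=\min_c\mathrm{err}(c)$. Taking a minimizing $c$ shows that $\sum_ip_i\le2e_*$.

Let $F$ be the average of 1024 independent copies of $\phi$, and let $\hat p_i$ be the fraction of them that misclassify example $i$. By Markov's inequality we can fix the copies so that
$$\sum_i8(\hat p_i-p_i)^2\le\tfrac3{64}e_*,\qquad \sum_i\hat p_i\le6e_* .$$

Put $\gamma=1/32$. Call an example *undecided* if $\gamma\le F(x)\le1-\gamma$. There are $n_0\le192e_*$ such examples. With $J=10^8\ell$, cut $X$ greedily into at most $J+1$ intervals, each containing at most $n_0/J+w$ undecided examples. For each interval draw an independent uniform threshold in $(\gamma,1-\gamma)$. Set $h(x)=1$ when $F(x)$ exceeds the threshold of its interval.

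Example $i$ is misclassified with probability at most
$$\tfrac{16}{15}(\hat p_i-\gamma)^+\le\tfrac{16}{15}\left(p_i+8(\hat p_i-p_i)^2\right),$$
where we used $z-\gamma\le z^2/(4\gamma)$. Hence $\mathbf E\,\mathrm{loss}_c(h)\le0.85\,\mathrm{err}(c)$. Only undecided examples depend on the thresholds. By Hoeffding's inequality, with probability at least $1-e^{-\ell}$ the loss exceeds its mean by at most
$$\sqrt{\ell n_0(n_0/J+w)}\le0.05e_*+O(\ell w).$$
This proves (2).

Let $\mathcal H_\ell$ contain all functions built in this way from 3072 concepts, at most $J$ cuts, and one threshold per interval. By Sauer's lemma, it has at most $(en/d)^{3072d}\binom{n+J}{J}1026^{J+1}$ patterns on $n\ge d$ points. This is less than $2^n$ for $n\ge K(d+\ell)$. □

Call $x$ *light* if it occurs at most $w$ times in the corrupted sample, and *heavy* otherwise. A heavy point is *contested* if $M(x)\le\frac32u(x)$. Let $A$ be the set of contested points. Each $x\in A$ has $u(x)>0.4w$.

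Both of our learners label $X\setminus A$ by the following rule, called OUTER. Heavy points outside $A$ get their majority label. Light points are labeled by the function $h$ of Lemma 3.5, applied to the examples at light points.

**LEMMA 3.6.** *Let $0<\nu\le1/4$ and $\sigma=\nu m$. Assume that*
$$w\ge K\ln(1/\nu),\qquad \sigma\ge K\bigl(d\ln(1/\nu)+\ell w\bigr). \tag{3}$$
*With probability at least $1-3e^{-\ell}$, OUTER satisfies*
$$\mu(E\setminus A)\le0.99\,(b-f(A))+O(\sigma), \tag{4}$$
$$\mu(B)\le1.6\,u(B)+O(\sigma)\quad\text{for all }B\subseteq A. \tag{5}$$
*The same holds if $h$ is any member of $\mathcal H_\ell$ satisfying (2) for all $c$. If $|X|=d$, then $\ln(1/\nu)$ may be replaced by 1 in (3).*

PROOF. Put $\tau=w/100$ and
$$\xi(x)=\left(|T(x)-\mu(x)|-\frac{\mu(x)+\tau}{100}\right)^+ .$$
Apply Lemma A.1 with $\alpha=1/100$ to the sets of at most $\lceil\sigma/\tau\rceil$ points, as (3) permits. With probability at least $1-e^{-\ell}$, all of them satisfy $|T(B)-\mu(B)|\le(\mu(B)+\sigma)/100$.

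Any $\lceil\sigma/\tau\rceil$ points with $\xi>0$ and $T>\mu$ would violate this inequality. So there are fewer such points, and the inequality applies to the set of all of them. The same argument works for $T<\mu$. It follows that $\xi(X)\le\sigma$.

Let $Y=\{x:\mu(x)\le\tau\}$, a set that does not depend on the sample. The definition of $\xi$ gives
$$T(x)\le1.02\tau+\xi(x)\ \ (x\in Y),\qquad \mu(x)\le1.03\,(T(x)+\xi(x))\ \ (x\notin Y). \tag{6}$$
A contested point has $T(x)\le1.5u(x)$ and $\tau\le u(x)$, so (5) follows.

Let $E_0=\{h\ne C\}$, and let $X_0$ be the set of light points. Apply Lemma A.1 to the error sets of $\mathcal H_\ell$ intersected with $Y$, and apply (2) with $c=C$. Except with probability $2e^{-\ell}$,
$$\mu(E_0\cap Y)\le1.1\,T(E_0\cap Y)+\sigma,\qquad T(E_0\cap X_0)\le0.9f(X_0)+O(\sigma).$$
Together with (6), these give
$$\begin{aligned}\mu(E\cap X_0)&\le1.1\,T(E_0\cap X_0)+1.1\,T(Y\setminus X_0)+O(\sigma)\\&\le0.99f(X_0)+2\tau\,|Y\setminus X_0|+O(\sigma).\end{aligned}$$

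Charge $3\tau$ to each heavy point $x\in Y$. This covers its own value $\mu(x)$ and its share of the last display. At least $38\tau-\xi(x)$ inserted examples lie at $x$, even if we exclude the false ones when $x$ is contested. The charge is at most a tenth of their number, plus $\xi(x)$.

A heavy point $x\in E$ outside $Y\cup A$ has $f(x)>1.5T(x)$, so $\mu(x)\le0.7f(x)+1.03\xi(x)$.

These three estimates use disjoint sets of inserted examples, none of them false examples at contested points. Their sum gives (4). If $|X|=d$, use the finite form of Lemma A.1 with the family of all $2^d$ sets. □

### 3.4. A Matching Upper Bound for Every Class

Coins are reliable on a set in which no point carries much of the weight. Algorithm PEEL removes large contested points until it reaches such a set.

> **Algorithm PEEL.** Parameters: $\ell$, $w$ and $k=50\ell$.
>
> 1. Label $X\setminus A$ by OUTER, and set $R=A$.
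> 2. For $i=0,1,\dots$, remove from $R$ its $k$ points with largest $u$, or all points if fewer remain. Call this block $B_i$ and give its points their majority labels. Stop if $R=\emptyset$ or $u(B_i)\le u(R)$.
> 3. Label the points left in $R$ by independent fair coins.

**THEOREM 3.7.** *With suitable parameters, PEEL learns every class of VC dimension $d$ from*
$$O\left(\frac d\Delta\ln\frac1\Delta+\frac\epsilon{\Delta^2}\ln\frac1\epsilon\,\ln\frac1\delta\right)$$
*examples. It learns $\mathcal C_d$ from $O(d/\Delta+\epsilon\Lambda/\Delta^2)$ examples.*

PROOF. Put $\ell=\lceil\ln(7/\delta)\rceil$, $\nu=\Delta/K_0$, $\sigma=\nu m$ and $w=K\ln(1/\nu)$, with $K_0$ chosen below. Let $m$ be a sufficiently large multiple of the first bound. Since $\epsilon\ln(1/\epsilon)\ge\Delta\ln(1/\Delta)$, condition (3) holds. By Lemma A.2, $b\le\eta m+\sigma\le\epsilon m$ except with probability $e^{-\ell}$. Assume this together with (4) and (5).

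Each point of the final set $R$ has $u(x)\le u(R)/k$. Hoeffding's inequality gives $u(R\cap E)\le0.6u(R)$ except with probability $e^{-k/50}=e^{-\ell}$. By (5),
$$\mu(R\cap E)\le f(R)+O(\sigma).$$

Every round that does not stop at least halves $u(R)$. Since $u(A)\le b$, the blocks $B_i,B_{i+1},\dots$ have total $u$-weight at most $\nu_im$, where $\nu_i=2^{-i}\epsilon$. By (5), the blocks with $\nu_i<\nu$ together contribute $O(\sigma)$ to $\mu(E)$.

For each $i$ with $\nu_i\ge\nu$, apply Lemma A.1 to the sets of at most $k$ points, with parameters $\nu_i$, $\alpha_i=2^{-i/4}\nu/\nu_i$ and $s=\ell+i$. Its hypothesis reads
$$2^{i/2}\nu^2m/\epsilon\ge K\bigl(k\ln(2^i/\epsilon)+\ell+i\bigr), \tag{7}$$
which holds for all $i$ by the choice of $m$. The failure probabilities sum to less than $2e^{-\ell}$.

A point whose majority label is wrong has $T(x)\le u(x)\le f(x)$. Therefore $T(B_i\cap E)\le\nu_im$, and
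$$\mu(B_i\cap E)\le T(B_i\cap E)+2\alpha_i\nu_im\le f(B_i)+2^{1-i/4}\sigma .$$
Summing gives $\mu(A\cap E)\le f(A)+O(\sigma)$. By (4),
$$\mu(E)\le b+O(\sigma)\le\eta m+O(\sigma).$$
The implied constant does not depend on $K_0$, so (1) holds when $K_0$ is large. The total failure probability is at most $7e^{-\ell}\le\delta$.

For $\mathcal C_d$, take $w=K$ and use the last assertion of Lemma 3.6. There are at most $(e+ed/k)^k$ sets of at most $k$ points. Thus $k\ln(2^i/\epsilon)$ in (7) may be replaced by its minimum with $k\ln(e+ed/k)$, which is $O((i+1)\Lambda)$. The rest is unchanged. □

Theorems 3.3, 3.4 and 3.7 give the following.

**COROLLARY 3.8.** *For every $d\ge3$, the sample complexity of $\mathcal C_d$ is $\Theta(d/\Delta+\epsilon\Lambda/\Delta^2)$. For $d\ge\ln(1/\delta)/\sqrt\epsilon$, the largest sample complexity of a class of VC dimension at most $d$ is*
$$\Theta\left(\frac d\Delta\ln\frac1\Delta+\frac\epsilon{\Delta^2}\ln\frac1\epsilon\,\ln\frac1\delta\right),$$
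*and $\mathcal I_{\lfloor d/2\rfloor}$ attains this order.*

## 4. Malicious Noise and Deterministic Learners

In this section the hypothesis is a fixed function of the corrupted multiset. In particular, the learner cannot draw randomness from the order of the examples.

**THEOREM 4.1.** *Let $X$ be finite and put $L=\ln\bigl(m\ln(3|X|)/\delta\bigr)$. Every class of VC dimension $d$ on $X$ has a deterministic learner that succeeds whenever*
$$m\ge K\left(\frac{dL^4}\Delta+\frac{\epsilon L^3}{\Delta^2}\right).$$
*The learner does not need to know $\epsilon$, $\eta$ or $\Delta$.*

The idea is as follows. By attacking $k$ underrepresented points, each seen about $\lambda$ times, the adversary saves roughly $k\sqrt\lambda$ examples. A single correct label wastes $\lambda$ of its examples. When $\lambda$ is much larger than $k^2$, the learner therefore only has to avoid getting all $k$ labels wrong.

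We give each labeling a signature, computed from the examples that agree with it. The learner makes the opposite of its own labeling have a signature in a fixed sparse set $W$. To make all $k$ labels wrong, the adversary must move the target's signature into $W$. It can raise counts but cannot lower them, and this makes the move cost more than the saving.

### 4.1. A Sparse Set of Signatures

Set
$$K_1=10^6,\qquad r=2^{25},\qquad t=\lceil K_2L\rceil,\qquad k=rt,\qquad w=K_3L^3,$$
where first $K_2$ and then $K_3$ are chosen sufficiently large.

For a power of two $\lambda$, *band* $\lambda$ consists of the contested points with $\lambda\le u(x)<2\lambda$. Both label counts of such a point lie in $[\lambda,3\lambda)$. Only values $w/5\le\lambda\le m$ occur, and $\lambda$ always denotes such a value below. Split each band, in the order of $X$, into *groups* of $k$ consecutive points and fewer than $k$ leftover points.

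For a group $Q$ in band $\lambda$, let $I$ be the smallest interval of $X$ containing $Q$. Groups in the same band have disjoint intervals. Define
$$P=\{x\in I:0.8\lambda\le M(x)\le5\lambda\},\qquad N=|P|,$$
$$G=k\sqrt{\lambda\ln(eN/k)},\qquad q=5K_1G/t .$$
Then $Q\subseteq P$ and $N\le m$. By the choice of $K_3$, we have $G\le\lambda/K_1$ and $q\le\lambda$.

Given a map $g:X\to\{1,\dots,t\}$, call a cell $g^{-1}(j)$ *full* if it contains at least $r/2$ points of $Q$ and at least $N/(2t)$ points of $P$. For random $g$, a cell fails to be full with probability at most $2e^{-r/8}<1/4$. So at least $t/2$ cells are full with probability at least $1/2$.

There are at most $(3|X|)^m$ possible pairs $(Q,P)$. By a union bound, some family $\mathcal G$ of at most $m\log_2(3|X|)+1\le e^L$ maps contains, for every pair, a map with at least $t/2$ full cells. Fix $\mathcal G$, and assign to each group the first such map.

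Put $\psi_\lambda(n)=\min\{\max\{n,\lambda/4\},8\lambda\}-\lambda/4$. For labels $c(x)$ and counts $v(x)$, define
$$U_j=\sum_{x\in I,\ g(x)=j}(1+4c(x))\,\psi_\lambda(v(x)),\qquad \mathrm{sig}=\bigl(\lfloor U_j/q\rfloor\bigr)_{j=1}^t. \tag{8}$$
The *signature of $c$* uses $v(x)=a(x,c(x))$. The *clean signature* uses $c=C$ and $v=T$. An integer vector $z$ is *reachable* from $z'$ if $z\ge z'$ coordinatewise and $\sum_j(z_j-z_j')\le2t$. At most $\binom{3t}t\le8^t$ vectors are reachable from a given one.

Clean signatures will be modeled by *profiles*. A profile consists of a value $\lambda$, an integer $N\in[k,m]$, and at most $m$ items. Each item has a cell, a label and a mean in $[0,m]$. The profile's signature is given by (8), with independent Poisson counts of these means. An item is *regular* if its mean lies in $[\lambda/2,6\lambda]$. The profile is *rich* if at least $t/2$ cells each contain at least $N/(2t)$ regular items.

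Finally, a labeling $H$ of $Q$ is *admissible* if
$$\sum_{x\in Q}a(x,H(x))\ge\sum_{x\in Q}a(x,1-H(x)).$$

**LEMMA 4.2.** *There is a set $W\subseteq\mathbb N^t$ with the following properties.*

*(a) For every sample and group $Q$, every labeling of $X\setminus Q$ extends to a labeling $c$ whose signature lies in $W$ and for which $1-c$ is admissible on $Q$.*

*(b) For every rich profile, the probability that some vector of $W$ is reachable from its signature is at most $e^{-10L}$.*

PROOF. Include each vector in $W$ independently with probability $32^{-t}$.

For (a), label $Q$ uniformly at random. Changing a label from 0 to 1 raises the corresponding $U_j$ by more than $15\lambda/4-11\lambda/4=\lambda\ge q$. The labelings of a cell that give one value of $\lfloor U_j/q\rfloor$ thus form an antichain. By Sperner's theorem, used as in Erdős [1945], each value in a full cell has probability at most $(r/2)^{-1/2}=2^{-12}$. Each signature therefore has probability at most $64^{-t}$.

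At least half of the labelings have an admissible opposite, so these give at least $64^t/2$ signatures. The set $W$ misses all of them with probability at most $\exp(-2^{t-1})$. Only the labels of sample points matter, so there are at most $m(4|X|)^m\le\exp(e^{2L})$ cases. Hence (a) fails with probability less than $1/4$.

For (b), fix a rich profile. Let $\pi_z$ be the probability that $z$ is reachable from its signature.

**CLAIM 4.3.** *For every $z$, $\pi_z\le e^{-20L}$.*

PROOF (OF THE CLAIM). For regular items, replace $\psi_\lambda(n)$ by $n-\lambda/4$. By Lemma A.2, this changes the sums with probability at most $2me^{-\lambda/16}$. Put $y_j=(z_j+1)q$. Reachability implies $U_j<y_j$ for all $j$, and $\sum_j(y_j-U_j)\le3tq$. The cells are independent, so for $\theta>0$,
$$\pi_z\le2me^{-\lambda/16}+e^{3\theta t}\prod_j\mathbf E\left[e^{-\theta(y_j-U_j)/q}\,\mathbf 1\{U_j<y_j\}\right]. \tag{9}$$
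Every factor in the product is at most 1.

Consider a cell with at least $N/(2t)$ regular items. At least half of them share a label. Their total count $Z$ is Poisson with mean $\zeta\ge N\lambda/(8t)\ge\lambda$. Condition on the other counts, so that $U_j=U'+\beta Z$ with $U'$ fixed and $\beta\in\{1,5\}$.

Since $\ln(eN/k)\le N/k$, we have $q\le5K_1\sqrt{8r\zeta}$. By the central limit theorem, there is a constant $c_0>0$, depending only on $K_1$ and $r$, such that
$$\Pr\{Z\ge\zeta+1+20q\}\ge c_0$$
once $K_3$ is large.

If $y_j\ge U'+\beta(\zeta+1)+20q$, Fact 3.2 bounds the cell's factor by $(1+e^{-20\theta})/2$. Otherwise $U_j\ge y_j$ with probability at least $c_0$, and the factor is at most $1-c_0$. For a small enough absolute constant $\theta$, both bounds are at most $e^{-8\theta}$.

There are at least $t/2$ such cells, so (9) gives $\pi_z\le2me^{-\lambda/16}+e^{-\theta t}\le e^{-20L}$. □

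The probability in (b) is at most $Y=\sum_{z\in W}\pi_z$. Since $\sum_z\pi_z\le8^t$, we have $\mathbf EY\le4^{-t}\le e^{-20L}$. The claim and the inequality $e^x\le1+2x$ on $[0,1]$ give $\mathbf E\exp(e^{20L}Y)\le e^2$. Thus
$$\Pr\{Y>e^{-11L}\}\le\exp(2-e^{9L}).$$
At most $\exp(e^{3L})$ profiles have all means equal to multiples of $2^{-\lceil20L\rceil}$. With probability greater than $3/4$, all the rich ones among them have $Y\le e^{-11L}$.

Rounding the means of any rich profile down to this grid preserves richness. It changes the law of the counts by at most $m2^{-20L}\le e^{-12L}$ in total variation. Hence (a) and (b) hold together with positive probability. □

### 4.2. An Almost Optimal Strategy Without Coins

Fix $W$ as in Lemma 4.2 and put $\ell=\lceil2dL\rceil$. The class $\mathcal C$ has at most $(m+1)^d<e^\ell$ patterns on the sample. By Lemma 3.5, some $h\in\mathcal H_\ell$ therefore satisfies (2) for all $c\in\mathcal C$.

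The *mirror* of $H$ is the labeling that equals $1-H$ on $A$ and the majority label elsewhere. All ties and choices are resolved by fixed rules.

> **Algorithm MIRROR.**
>
> 1. Label $X\setminus A$ by OUTER, using an $h$ that satisfies (2) for all $c$.
> 2. Divide the groups into five classes according to $\log_2\lambda$ modulo 5. The groups of the class with the largest sum of $G$ are *active*.
> 3. Give each contested point outside the active groups its majority label.
> 4. Process the active groups in decreasing order of $\lambda$. Label each one admissibly so that, for this group, the signature of the mirror lies in $W$.

When a group is processed in Step 4, the unlabeled points of $I\setminus Q$ belong to bands at most $\lambda/32$. Their counts are below $\lambda/4$, so they contribute nothing to (8). Thus the step is possible by Lemma 4.2(a), and later choices do not change the signature.

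PROOF (OF THEOREM 4.1). Put $\nu=\Delta/K_0$ and $\sigma=\nu m$, with $K_0$ a large constant. The assumed sample size implies (3). Let $X_1=\{x:\mu(x)\ge1\}$, so that $|X_1|\le m$. We show that each of the following conditions fails with probability at most $\delta/4$.

*Condition 1.* Inequality (4) holds, and $b\le\eta m+\sigma\le\epsilon m$.

*Condition 2.* Every $x$ satisfies $|T(x)-\mu(x)|=O\bigl(\sqrt{L\min\{T(x),\mu(x)\}}+L\bigr)$. In particular, by the choice of $K_3$,
$$|T(x)-\mu(x)|\le\frac{\lambda}{K_1k}\quad\text{whenever }\min\{T(x),\mu(x)\}\le8\lambda. \tag{10}$$

*Condition 3.* For every $\lambda$ and every interval $I$ with endpoints in $X_1$, each $k$-subset $Q$ of $P_0=\{x\in I:0.9\lambda\le\mu(x)\le3.1\lambda\}$ satisfies
$$\mu(Q)-T(Q)\le4k\sqrt{\lambda\ln(e|P_0|/k)} .$$

*Condition 4.* For every such $\lambda$ and $I$, every integer $N\in[k,m]$ and every $g\in\mathcal G$, form the profile whose items are the points $x\in I\cap X_1$, with cell $g(x)$, label $C(x)$ and mean $\mu(x)$. If it is rich, no vector of $W$ is reachable from the signature given by its actual counts $T(x)$.

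Condition 1 follows from Lemmas 3.6 and A.2. For Condition 2, apply Lemma A.1 to singletons at every dyadic scale $\nu'$ with $KL\le\nu'm\le m/4$, taking $\alpha=\sqrt{KL/(\nu'm)}$ and $s=2L$. For each $x$, use a scale with $\nu'm$ of order $\min\{T(x),\mu(x)\}+L$.

In Condition 3, Lemma A.2 bounds the failure probability for one $Q$ by $(e|P_0|/k)^{-2k}$. Summing over $Q$, $I$ and $\lambda$ gives at most $m^3e^{-k}$. By Lemmas 4.2(b) and A.3, Condition 4 fails with probability at most $m^4e^L\cdot e\sqrt m\cdot e^{-10L}$. Both bounds are below $\delta/4$. Assume all four conditions from now on.

Define the *waste* $\omega(x)$ as the number of inserted examples at $x$, excluding the false ones if $x\in A\cap E$. Then $\omega(X)=b-f(A\cap E)$. Let $V=\mu(A\cap E)-T(A\cap E)$ be the adversary's saving.

**CLAIM 4.4.** $\mu(E)\le b+V-\omega(X)/100+O(\sigma)$.

PROOF. A point misclassified by its majority label has $T(x)\le f(x)$. For an active group, admissibility gives
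$$T(Q\cap E)-f(Q\cap E)\le\sum_{x\in Q\setminus E}\bigl(a(x,C(x))-f(x)\bigr)\le\tfrac12f(Q\setminus E).$$
Hence $\mu(A\cap E)\le f(A\cap E)+\frac12f(A\setminus E)+V$. Adding (4) yields
$$\mu(E)\le f(A\cap E)+0.99\,\omega(X)+V+O(\sigma),$$
which is the claim. □

Call a group *spoiled* if some $x\in I$ has $\omega(x)\ge\lambda/100$. A point spoils at most one group per band, and only in bands $\lambda\le100\omega(x)$. Summing these powers of two gives
$$\sum_{\text{spoiled groups}}\lambda\le200\,\omega(X). \tag{11}$$

**CLAIM 4.5.** *An unspoiled group contributes at most $4G$ to $V$. If it is also active, then*
$$K_1G\le\sum_{x\in I}\Bigl(\psi_\lambda\bigl(a(x,C(x))\bigr)-\psi_\lambda(T(x))\Bigr). \tag{12}$$

PROOF. Every $x\in I$ satisfies
$$T(x)\le a(x,C(x))<T(x)+\lambda/100 .$$
Suppose also that $M(x)>\lambda/4$. If $x$ is contested, then $f(x)>\lambda/6$. These false examples are not waste, so $x\in E$. If $x$ is not contested, then $f(x)<\lambda/100$, so its majority label is correct. In both cases the mirror equals $C$ at $x$, and $M(x)\le1.5\,a(x,C(x))$.

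These inequalities and (10) show that $Q\subseteq E$ and
$$Q\subseteq P_0\subseteq P\subseteq\{x:\lambda/2\le\mu(x)\le6\lambda\}. \tag{13}$$
In particular, the endpoints of $I$ lie in $X_1$ and $|P_0|\le N$. Condition 3 gives the first assertion.

Now let the group be active. Points with $M(x)\le\lambda/4$ contribute nothing to (8). Thus $C$ has the same signature as the mirror, and this signature lies in $W$. It dominates the clean signature coordinatewise.

By (13) and the choice of $g$, the profile in Condition 4 is rich. By (10), points outside $X_1$ contribute nothing to the clean signature. Condition 4 therefore implies that the coordinate sums of the two signatures differ by more than $2t$. Rounding accounts for at most $t$ of this difference, so $\sum_jU_j$ has increased by more than $tq=5K_1G$. The weights in (8) are at most 5, and (12) follows. □

The summand in (12) is the length of $[T(x),a(x,C(x))]\cap[\lambda/4,8\lambda]$. For distinct active bands, the ranges $[\lambda/4,8\lambda]$ have disjoint interiors. A point $x$ thus contributes at most $\omega(x)$ in total, and
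$$\sum_{\text{active unspoiled groups}}G\le\omega(X)/K_1 .$$
By (11) and $G\le\lambda/K_1$, the spoiled groups have $\sum G\le200\,\omega(X)/K_1$. Step 2 of the algorithm now gives
$$\sum_{\text{all groups}}G\le1005\,\omega(X)/K_1 .$$

By (10), a spoiled group contributes at most $\lambda/K_1$ to $V$. Every nonempty band has $\lambda\le b\le\epsilon m$. By Condition 2, all leftover points together contribute $O(k\sqrt{\epsilon mL})$, which is at most $\sigma$ by the assumed sample size. With Claim 4.5 and (11), we obtain
$$V\le\sigma+\frac{4\cdot1005+200}{K_1}\,\omega(X)\le\sigma+\frac{\omega(X)}{100}.$$
Claim 4.4 gives $\mu(E)\le\eta m+O(\sigma)$, and (1) holds for large $K_0$. □

## 5. Summary

Table I compares the results with the earlier bounds for $\{0,1\}$-valued hypotheses.

**Table I. Sample sizes at noise rate $\epsilon/(1+\epsilon)-\Delta$.** In each row, the earlier lower bound is $\Omega(d/\Delta+\epsilon\ln(1/\delta)/\Delta^2)$.

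| Setting | Earlier upper bound | This paper |
|---|---|---|
| Hardest class, $d\ge\ln(1/\delta)/\sqrt\epsilon$ | $\tilde O(d\epsilon/\Delta^2)$ | $\Theta\left(\frac d\Delta\ln\frac1\Delta+\frac\epsilon{\Delta^2}\ln\frac1\epsilon\ln\frac1\delta\right)$ |
| Powerset, $d\ge3$ | $\tilde O(d/\Delta+\epsilon/\Delta^2)$ | $\Theta(d/\Delta+\epsilon\Lambda/\Delta^2)$ |
| Deterministic learner, finite domain, $d\ge3$ | $\tilde O(d\epsilon/\Delta^2)$ | $O(dL^4/\Delta+\epsilon L^3/\Delta^2)$ |

Several questions remain. For general classes of small dimension, our bounds on the second term differ by a factor of at most $O(\ln(1/\epsilon))$. We do not know whether Theorem 4.1 holds without any dependence on the domain, or whether deterministic learners can attain the exact orders in Corollary 3.8. We make no claim of computational efficiency. Finally, both lower bounds use the adversary's view of the whole sample, and we do not claim them for the sequential adversary of Kearns and Li.

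## Appendix A. Some Probabilistic Inequalities

**LEMMA A.1.** *Let $\mathcal F$ be a family of subsets of $X$, fixed before the sample is drawn, of VC dimension at most $k\ge1$. Let $0<\alpha\le1$, $0<\nu\le1/4$ and $s\ge1$. If $\alpha^2\nu m\ge K(k\ln(1/\nu)+s)$, then with probability at least $1-e^{-s}$, all $B\in\mathcal F$ satisfy*
$$|T(B)-\mu(B)|\le\alpha\bigl(\min\{T(B),\mu(B)\}+\nu m\bigr).$$
*For finite $\mathcal F$, the term $k\ln(1/\nu)$ may be replaced by $\ln|\mathcal F|$.*

PROOF. Li et al. [2001] show that, at this sample size and confidence, the true and empirical probabilities of all sets in a family of dimension $k$ satisfy $|p-\hat p|\le(\alpha/4)(p+\hat p+\nu)$. Apply this to the sets $B\times\{\text{unmarked}\}$ and use $p+\hat p=2\min\{p,\hat p\}+|p-\hat p|$. The finite form follows from Lemma A.2 and a union bound. □

**LEMMA A.2** (Chernoff bounds). *If $Z$ is binomial or Poisson with mean $\zeta$, and $s>0$, then*
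$$\Pr\{Z\le\zeta-s\}\le e^{-s^2/(2\zeta)},\qquad \Pr\{Z\ge\zeta+s\}\le e^{-s^2/(2\zeta+s)} .$$

**LEMMA A.3.** *An event determined by multinomial counts with $m$ trials has probability at most $e\sqrt m$ times its probability under independent Poisson counts with the same means.*

PROOF. The multinomial law is the Poisson law conditioned on the total being $m$. That event has probability $m^me^{-m}/m!\ge1/(e\sqrt m)$. □
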